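\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gtil}{\widetilde{G}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Complexity of Stochastic Variational Inequalities\\ with Neither Bounded Variance nor a Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
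We study stochastic variational inequalities (VIs) whose variance may grow quadratically with the query point and which may have no solution. An infeasible linear program with sampled data is an example. Existing residual guarantees for this noise model assume that a solution exists, and they match the rates known under bounded variance. We determine the optimal complexity without that assumption, up to logarithmic factors. Testing solvability takes $\Ot(\eps^{-2})$ samples. Estimating the smallest possible residual $\delta$ takes $\widetilde\Theta(\eps^{-8/3})$ samples, and estimating the smallest perturbation that makes the problem solvable takes $\widetilde\Theta(\eps^{-4})$. Finding a point with squared residual at most $\delta^2+\eps^2$ takes $\widetilde\Theta(\eps^{-4})$ samples for monotone and cohypomonotone VIs, and $\widetilde\Theta(\eps^{-8})$ for weak Minty VIs. With bounded variance, the same algorithms achieve the exponents $2,2,2,4$ in place of $8/3,4,4,8$. The upper bounds allow constraints and every nonmonotonicity parameter $\rho<1/L$. The lower bounds hold for all randomized algorithms, including those that use variance reduction.
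\end{abstract}

\section{Introduction}
We consider the stochastic VI, written as the inclusion
\begin{equation}\label{eq:prob}
\text{find } z \text{ such that } 0\in Az,\qquad A:=G+\partial r .
\end{equation}
Here $r$ is proper, closed and convex, and $G\colon\R^m\to\R^m$ is Lipschitz and available through an unbiased oracle $\gtil$. Min-max problems correspond to $G=(\nabla_xf,-\nabla_yf)$, with $r$ encoding the constraints. We translate the starting point to the origin.\\[2mm]
\textbf{Variance assumptions.}
When the matrix of a linear program (LP) is sampled, the noise in $\gtil(z)$ is proportional to $\|z\|$. This is captured by the Blum--Gladyshev condition \cite{glad}
\begin{equation}\label{eq:bg}\tag{BG}
\E\|\gtil(z)-G(z)\|^2\le B^2\|z\|^2+\sigma^2 .
\end{equation}
Bounded variance is the case $B=0$. Alacaoglu and Kim \cite{ak} proved that monotone and weak Minty VIs on unbounded domains can be solved under \eqref{eq:bg} with $\Ot(\eps^{-4})$ samples. For weak Minty VIs this matches the best rate known for $B=0$.\\[2mm]
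\textbf{Role of existence.}
These results assume that \eqref{eq:prob} has a solution. On a bounded domain this is automatic. On an unbounded domain it may fail, and the user often cannot tell in advance. The Lagrangian of an LP, for instance, has no saddle point when the LP is infeasible or unbounded, and deterministic first-order solvers are expected to diagnose this \cite{applegate,banjac}.

Existence also matters for the analysis of \eqref{eq:bg}. A solution keeps the iterates bounded in mean square, and this bounds the variance. Without a solution the iterates drift to infinity, and the direction of the drift is the information we want \cite{pazy}. Following the drift farther reveals this direction better, but it also increases the noise. We determine the cost of this trade-off.\\[2mm]
\textbf{Residual and defect.}
Let $\res(z)=\dist(0,Az)$ and call $\delta=\inf_z\res(z)$ the \emph{defect}. Under our assumptions, the closure of the range of $A$ has a unique element $v$ of norm $\delta$, known as the \emph{infimal displacement vector} \cite{pazy,bhm}. For an LP, $-v$ is the smallest change of the cost vector and right-hand side that makes the primal and the dual feasible. Its nonzero blocks give Farkas certificates \cite{applegate}. We study four tasks:
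\begin{itemize}
\item \emph{Test:} distinguish $\delta=0$ from $\delta\ge\eps$.
\item \emph{Value:} output $\hat\delta$ with $|\hat\delta-\delta|\le\eps$.
\item \emph{Vector:} output $\hat v$ with $\|\hat v-v\|\le\eps$.
\item \emph{Point:} output $z$ with $\res(z)^2\le\delta^2+\eps^2$.
\end{itemize}
When a solution exists, Point is the usual task $\res(z)\le\eps$.\\[2mm]
\textbf{Notation.}
We write $\gra A=\{(z,u):u\in Az\}$, $t_+=\max\{t,0\}$ and $\|X\|_2=(\E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides constants that depend only on the product $\rho L$ of the parameters introduced next. The symbol $\Ot$ also hides powers of $\log(2LD/\eps)$.

\subsection{Assumptions}
\begin{assumption}\label{as:1}
The operator $G$ is $L$-Lipschitz. Oracle calls with fresh seeds are independent and unbiased, and they satisfy \eqref{eq:bg}.
\end{assumption}
Fix $\rho\in[0,1/L)$. Each result uses one of the next two conditions.
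\begin{assumption}[Shifted weak Minty VI]\label{as:2}
There is $(\bar z,v)\in\gra A$ with $\max\{\|\bar z\|,\|v\|/L\}\le D$ such that, for all $(z,u)\in\gra A$,
\begin{equation}\label{eq:wm}
\ip{u-v}{z-\bar z}\ge-\rho\|u-v\|^2\qquad\text{and}\qquad\ip{u-v}{v}\ge0 .
\end{equation}
\end{assumption}
The second inequality gives $\|u\|^2\ge\|v\|^2+\|u-v\|^2$. Hence $v$ is the infimal displacement vector and $\delta=\|v\|$. For $v=0$, Assumption~\ref{as:2} is exactly the weak Minty assumption of \cite{ak,ddj}.
\begin{assumption}[Cohypomonotonicity]\label{as:3}
For all $(z,u),(z',u')\in\gra A$, we have $\ip{u-u'}{z-z'}\ge-\rho\|u-u'\|^2$.
\end{assumption}
Monotone problems are the case $\rho=0$. Assumption~\ref{as:3} implies Assumption~\ref{as:2} for some $D$ whenever the infimum $\delta$ is attained (Fact~\ref{fact}). This covers every LP, because the range of $A$ is then a finite union of polyhedra.

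\subsection{Contributions and Comparisons}
\begin{itemize}
\item In Section~\ref{sec:2}, one shifted fixed-point iteration solves all four tasks under Assumption~\ref{as:2}. It does not need to know $\delta$.
\item In Section~\ref{sec:3}, under Assumption~\ref{as:3}, we compete with the residual of \emph{every} reference point, with leading constant one. Neither a solution nor a minimizer of the residual has to exist.
\item In Section~\ref{sec:4}, we show that the leading terms for Value, Vector and Point are optimal in $B$, $L$, $D$, $\delta$ and $\eps$, up to logarithmic factors.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Task & Class & $B=0$ & $B>0$, $\delta>0$ & Hard instance\\
\midrule
Test & Asp.~\ref{as:2} & $\Ot(\eps^{-2})$ & $\Ot(\eps^{-2})$ & \\
Value & Asp.~\ref{as:2} & $\Ot(\eps^{-2})$ & $\widetilde\Theta(\eps^{-8/3})$ & monotone\\
Vector & Asp.~\ref{as:2} & $\Ot(\eps^{-2})$ & $\widetilde\Theta(\eps^{-4})$ & bilinear, in $\R^3$\\
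Point & Asp.~\ref{as:2} and \ref{as:3} & $\Ot(\eps^{-2})$ & $\widetilde\Theta(\eps^{-4})$ & bilinear, in $\R^3$\\
Point & Asp.~\ref{as:2} & $\Ot(\eps^{-4})$ & $\widetilde\Theta(\eps^{-8})$ & nonmonotone, $\rho=0$\\
\bottomrule
\end{tabular}
\caption{Oracle complexities proved in this paper, as $\eps\to0$.}\label{tab}
\end{table}

\paragraph{Discussion about Table~\ref{tab}.}
The rates in the column $B=0$ also hold when $B>0$ and $\delta=0$. So one may give up either bounded variance or solvability and keep these exponents, but not both.

For solvable problems, the closest work is \cite{ak}, which builds on \cite{akw}. In the monotone case, near-optimal $\Ot(\eps^{-2})$ residual bounds are due to Chen and Luo \cite{chenluo} without constraints and to Ji, Lan and Zhu \cite{jlz} with constraints; see also \cite{a26,leekim}. The bounds of \cite{ak,akw,chenluo,jlz} are stated in terms of the distance to a solution, so they give nothing for $\delta>0$. Our contribution concerns that case.

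For unsolvable problems with exact oracles, Applegate et al.\ \cite{applegate} give rates for LP, and Park and Ryu \cite{parkryu} show that the optimal complexity of Vector is of order $\eps^{-1}$. Paeng, Park and Ryu \cite{paeng} treat randomized coordinate updates. We know of no earlier complexity bounds for these tasks under \eqref{eq:bg} with $\delta>0$. Fazla et al.\ \cite{fazla} show that \eqref{eq:bg} is harder than bounded variance for nonconvex minimization with a bounded function gap. Our separation already holds for a bilinear problem whose best point lies within a known distance.

\section{Results with a Shifted Iteration}\label{sec:2}
\subsection{Algorithmic Ideas}
We state algorithms and their lemmas for $L=1$. Dividing $G$ and $r$ by $L$ reduces to this case. It replaces $\rho$ by $\rho L$ and divides $B,\sigma,\delta,\eps$ by $L$. Set
\[
\eta=\frac{1+\rho}{2},\qquad \kappa=1-\eta=\eta-\rho,\qquad \alpha=\frac\kappa2 .
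\]
As in \cite{ak,akw,bmw}, we work with the resolvent $J=(\mathrm{Id}+\eta A)^{-1}$ and the operator $T=(\mathrm{Id}-J)/\eta$, which has the same range as $A$. The works \cite{ak,akw} reduce the bias in estimating $J$ by multilevel Monte Carlo. We instead use the hybrid proximal idea of Solodov and Svaiter \cite{ss}: we return an exactly unbiased estimate of $T$ at a point \emph{near} the query.

\begin{algo}[$\mathtt{Probe}(c,b,\tau)$]\label{alg:1}
Let $\ell=1+\lceil\frac2\kappa\ln\frac1{\kappa\tau}\rceil$ and $y_0=c$. Write $g_j$ for the mean of $b$ fresh samples of $\gtil(y_j)$. Compute $y_{j+1}=\prox_{\eta r}(c-\eta g_j)$ for $j=0,\dots,\ell-1$. Return
\[
z=y_\ell\qquad\text{and}\qquad \hat u=(c-z)/\eta+g_\ell-g_{\ell-1}.
\]
\end{algo}

\begin{algo}[Shifted iteration, with even $K\ge2$, batch size $b$ and shift $w$]\label{alg:2}
Let $c_0=0$. For $k=0,\dots,K-1$, compute
\[
(z_k,\hat u_k)=\mathtt{Probe}(c_k,b,K^{-2}),\qquad c_{k+1}=c_k-\alpha(\hat u_k-w).
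\]
Return $\hat v=\frac2K\sum_{k=K/2}^{K-1}\hat u_k$ and a point $z^{\rm out}$ drawn uniformly from $z_{K/2},\dots,z_{K-1}$.
\end{algo}

With $w=0$, the iterates follow the ray $-\alpha kv$, where the variance is of order $B^2k^2\delta^2$. A shift $w\approx(1-\beta)v$ slows this drift by the factor $\beta$.

\subsection{Complexity Analysis}
Define
\[
N_0(\eps)=\frac{LD}{\eps}+\frac{\sigma^2+B^2D^2}{\eps^2}.
\]
\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and let $0<\eps\le LD$. For each task there is a method that makes at most three runs of Algorithm~\ref{alg:2} and needs to know only $L,\rho,B,\sigma,D,\eps$. With probability at least $3/4$, it solves the task within the following number of oracle calls:
\begin{align*}
&\text{Test:} &&\Ot\big(N_0(\eps)\big),\\
&\text{Value:} &&\Ot\big(N_0(\eps)+B^2D^2\delta^{2/3}\eps^{-8/3}\big),\\
&\text{Vector:} &&\Ot\big(N_0(\eps)+B^2D^2\delta^{2}\eps^{-4}\big),\\
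&\text{Point:} &&\Ot\big(N_0(\eps^2/(LD))+B^2L^4D^6\delta^{2}\eps^{-8}\big).
\end{align*}
\end{theorem}
\begin{remark}
For $\delta=0$, the last line recovers the rate $\Ot(\eps^{-4})$ of \cite{ak} on the full range $\rho<1/L$, although the method is not told that a solution exists.
\end{remark}

All four bounds follow from one lemma. As in the deterministic theory \cite{applegate,parkryu}, its proof measures the distance to a target that moves along the ray.
\begin{lemma}\label{lem:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold with $L=1$. Let $b\ge KB^2/\kappa^4$ and $\beta\in(0,1]$, and put
\[
Q=D^2+K^2\|w-(1-\beta)v\|^2+\frac Kb\big(\sigma^2+B^2\beta^2K^2\delta^2\big).
\]
Then the outputs of Algorithm~\ref{alg:2} satisfy
\begin{align}
\E\|\hat v-v\|^2&\lesssim Q/K^2,\label{eq:a}\\
\E\res(z^{\rm out})^2-\delta^2&\lesssim Q/K&&\text{if }\beta=1,\label{eq:b}\\
\E\big|\|\hat v\|-\delta\big|&\lesssim\frac{Q}{\beta\delta K^2}+\Big(\frac{\sigma^2+B^2(Q+\beta^2K^2\delta^2)}{Kb}+\frac Q{K^3}\Big)^{1/2}&&\text{if }\delta>0.\label{eq:c}
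\end{align}
\end{lemma}

The exponent $8/3$ arises as follows. A first run finds $v$ to a coarse accuracy $s\gg\eps$, at cost $B^2D^2\delta^2/s^4$. A second run uses this estimate as a shift and stays within distance about $\beta\delta D/s$ of the origin. Its error across $v$ affects the norm only to second order, and its bias along $v$ is about $s^2/(\beta\delta)$. Making this bias equal to $\eps$, the second run costs $B^2D^2s^2/\eps^4$. The two costs balance at $s=\delta^{1/3}\eps^{2/3}$.

\section{Results with Recursive Regularization}\label{sec:3}
\subsection{Algorithmic Ideas}
Under Assumption~\ref{as:3}, the operator $T$ is monotone. Suppose that $u=Tc$ and $u+\mu c=e$ with $\mu>0$, and let $\bar u=T\bar c$ be any other value. Monotonicity gives $\ip{u-\bar u}{u}\le\ip{u-\bar u}{e-\mu\bar c}$. Since $2\ip{u-\bar u}{u}=\|u\|^2-\|\bar u\|^2+\|u-\bar u\|^2$, Young's inequality yields
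\begin{equation}\label{eq:key}
\|u\|^2\le\|\bar u\|^2+\|e-\mu\bar c\|^2 .
\end{equation}
There is no cross term between $\|\bar u\|$ and the error $e$. So it suffices to make the regularized residual $e$ small. For this we use the recursive regularization of Allen-Zhu \cite{az}, adapted to min-max problems and VIs in \cite{chenluo,jlz}. Below, $C_1\ge1$ is a sufficiently large constant that depends only on $\rho L$.

\begin{algo}[Recursive regularization, with $\mu\le1$ and integer $n\ge1$]\label{alg:3}
Let $S=\lceil\log_2(1/\mu)\rceil$, $\tau=\mu^2/C_1$ and $a_0=\hat c_{-1}=0$. For $j=0,\dots,S$, set $\lambda_j=2^j\mu$, start from $c=\hat c_{j-1}$, and repeat $\lceil4\ln(4/\mu)/(\alpha\lambda_j)\rceil$ times:
\[
(z,\hat u)=\mathtt{Probe}(c,\lceil n\lambda_j\rceil,\tau),\qquad c\leftarrow\frac{c-\alpha\hat u+\alpha\lambda_ja_j}{1+\alpha\lambda_j}.
\]
Call the result $\hat c_j$ and set $a_{j+1}=(a_j+\hat c_j)/2$. Finally, return the point $z^{\rm out}$ produced by $\mathtt{Probe}(\hat c_S,n,\tau)$.
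\end{algo}

\subsection{Complexity Analysis}
\begin{theorem}\label{th:2}
Let Assumptions~\ref{as:1} and \ref{as:3} hold. Let $0<\mu\le L$ and $n\ge C_1B^2/\mu^2$. Algorithm~\ref{alg:3}, run on the normalized problem with parameter $\mu/L$, makes $\lesssim(n+L/\mu)\log^3(2L/\mu)$ oracle calls. For every $\bar z$ with $\bar\delta:=\res(\bar z)<\infty$ and every $D\ge\max\{\|\bar z\|,\bar\delta/L\}$,
\begin{equation}\label{eq:oracle}
\E\big(\res(z^{\rm out})^2-\bar\delta^2\big)_+\lesssim\log^2\!\Big(\frac{2L}\mu\Big)\Big(\mu^2D^2+\frac{\sigma^2}n+\frac{B^2\bar\delta^2}{\mu^2n}\Big).
\end{equation}
In particular, for $\eps\le LD$, suitable $\mu$ and $n$ make the left-hand side at most $\eps^2$ with $\Ot(N_0(\eps)+B^2D^2\bar\delta^2\eps^{-4})$ calls.
\end{theorem}
If $\bar z$ minimizes the residual, Markov's inequality turns this into a guarantee for Point. Two further consequences need no minimizer.
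\begin{remark}
Replace $\eps^2$ by $\eps\max\{\eps,\bar\delta\}$ in the last statement. By Jensen's inequality, $\Ot(N_0(\eps))$ calls give $\E\res(z^{\rm out})\le\res(\bar z)+\eps$. This is also useful for solvable problems whose solutions are much farther away than $\bar z$.
\end{remark}
\begin{remark}
Let $z^{(k)}$ be the output for $\mu=2^{-k}L$ and $n=\lceil C_1(1+B^2/L^2)\rceil16^k$. For each $\bar z$, the bounds \eqref{eq:oracle} are summable in $k$. Letting $\bar z$ run through a minimizing sequence shows that $\res(z^{(k)})\to\delta$ almost surely. This schedule needs only $L$, $\rho$ and $B$.
\end{remark}

\section{Lower Bounds}\label{sec:4}
\subsection{Construction Ideas}
Take an affine operator whose matrix has size $s/D$ and whose constant term lies in the kernel and has size $\delta$. Now tilt the kernel by the angle $s/\delta$. This moves $v$ by about $s$ and the best point by about $D$. The matrix changes only by $s^2/(\delta D)$, which multiplicative noise hides for $B^2D^2\delta^2/s^4$ samples. This is the squared condition number effect of inconsistent least squares \cite{gw}, and it gives the exponent $4$.

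In high dimension, the tilt also hides a neighborhood of the best point, where we can change the operator unobserved. For Value, we lower the residual in this neighborhood and far along the ray. For Point, we add a hard fixed-point problem that is switched off only in this neighborhood.

\subsection{Complexity Analysis}
All our hard instances have $r=0$ and satisfy Assumptions~\ref{as:1} and \ref{as:2} with $\rho=\sigma=0$. They also satisfy
\begin{equation}\label{eq:ms}
\E_\xi\big\|\big(\gtil(z,\xi)-G(z)\big)-\big(\gtil(z',\xi)-G(z')\big)\big\|^2\le B^2\|z-z'\|^2 ,
\end{equation}
and algorithms may reuse any earlier seed $\xi$. The bounds therefore cover the variance reduction model of \cite[Section 4]{ak}.

\begin{theorem}\label{th:3}
There is an absolute constant $c_*>0$ with the following property. Let $L,B,D>0$ and $0<\delta\le LD/2$. Suppose a randomized algorithm solves a task within $N$ calls with probability at least $3/4$, on every such instance, of any dimension, whose defect lies in $[\delta,2\delta]$.
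\begin{enumerate}
\item[(i)] For Vector or Point with $\eps\le c_*\delta$, we have $N\ge c_*B^2D^2\delta^2\eps^{-4}$. Bilinear instances in $\R^3$ suffice.
\item[(ii)] For Value with $\eps\le c_*\delta$, we have $N\ge c_*B^2D^2\delta^{2/3}\eps^{-8/3}$. Monotone instances suffice.
\item[(iii)] For Point with $\eps\le c_*\sqrt{LD\delta}$, we have $N\ge c_*B^2L^4D^6\delta^2\eps^{-8}$.
\end{enumerate}
\end{theorem}
\begin{remark}
Part (iii) allows $\delta=\eps$. A defect as small as the target accuracy therefore raises the $\Ot(\eps^{-4})$ complexity of weak Minty VIs to $\widetilde\Theta(\eps^{-6})$.
\end{remark}

\section{Conclusions}
Without a solution, quadratically growing variance has a polynomial cost, and we identified this cost for three basic tasks. We did not optimize the logarithmic factors or the dependence on $1-\rho L$. Our optimal tuning uses a bound on $D$, and our methods use mini-batches. The instances in Theorem~\ref{th:3}(ii) and (iii) are high-dimensional nonlinear VIs. We do not know whether the exponents $8/3$ and $8$ remain optimal for min-max problems.

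\appendix
\section{Preliminaries}
In Appendices A--C we take $L=1$. Note that $\kappa\le1/2$.

\begin{fact}\label{fact}
The resolvent $J$ is single-valued, defined everywhere and $(1/\kappa)$-Lipschitz. We have $(z,u)\in\gra A$ if and only if $T(z+\eta u)=u$. Under Assumption~\ref{as:3}, $T$ is monotone and $(1/\kappa)$-Lipschitz, and the range of $A$ has convex closure. If moreover $\delta$ is attained, Assumption~\ref{as:2} holds for some $D$.
\end{fact}
\begin{proof}
The inclusion $c\in z+\eta Az$ says that $z$ is a fixed point of the $\eta$-contraction $z\mapsto\prox_{\eta r}(c-\eta G(z))$. So $J$ is well defined, and $\|Jc-Jc'\|\le\|c-c'\|+\eta\|Jc-Jc'\|$. The description of the graph follows from the definition of $T$.

Assumption~\ref{as:3} now reads $\ip{Tc-Tc'}{c-c'}\ge\kappa\|Tc-Tc'\|^2$. A continuous monotone operator on $\R^m$ is maximally monotone, so its range has convex closure \cite[Chapters 20--21]{bc}. The second inequality in \eqref{eq:wm} characterizes the projection of $0$ onto this closure.
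\end{proof}

\begin{lemma}\label{lem:probe}
Suppose that some $(\bar z,\bar u)\in\gra A$ has $\max\{\|\bar z\|,\|\bar u\|\}\le D$. Let $b\ge B^2/\kappa^4$ and $\tau\le1$. In $\mathtt{Probe}(c,b,\tau)$, put $u=(c-z)/\eta+G(z)-g_{\ell-1}$. Then $u\in Az$ and $\E[\hat u\mid z,u]=u$. Moreover, with an absolute constant $C_0$,
\begin{equation}\label{eq:nu}
\E\|z+\eta u-c\|^2+\E\|\hat u-u\|^2\le\nu(c):=C_0\Big(\frac{\sigma^2}{\kappa^2b}+\omega\big(\|c\|^2+D^2\big)\Big),\qquad\omega:=\frac{B^2}{\kappa^4b}+\tau^2 .
\end{equation}
\end{lemma}
\begin{proof}
The last proximal step gives $(c-z)/\eta-g_{\ell-1}\in\partial r(z)$, and $\hat u-u=g_\ell-G(z)$ uses fresh samples. This proves the first two claims.

Since $J(\bar z+\eta\bar u)=\bar z$, Fact~\ref{fact} gives $\|Jc\|\le3(\|c\|+D)/\kappa$. Let $e_j=\|y_j-Jc\|_2$ and $\Sigma=(\sigma+B\|Jc\|)/\sqrt b$. As $B/\sqrt b\le\kappa/2$, condition \eqref{eq:bg} gives $\|g_j-G(y_j)\|_2\le\Sigma+\kappa e_j/2$. Hence $e_{j+1}\le(1-\kappa/2)e_j+\Sigma$. For $j\ge\ell-1$ we obtain
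\[
e_j\le\kappa\tau e_0+2\Sigma/\kappa\le4\tau(\|c\|+D)+2\Sigma/\kappa .
\]
Both $z+\eta u-c=\eta(G(y_\ell)-g_{\ell-1})$ and $\hat u-u$ have $\|\cdot\|_2$-norm at most $e_\ell+2e_{\ell-1}+\Sigma$. This gives \eqref{eq:nu}.
\end{proof}

\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:probe}, suppose that $\ip{u'-u^*}{z'-z^*}\ge-\rho\|u'-u^*\|^2$ for all $(z',u')\in\gra A$. Let $c^*=z^*+\eta u^*$, and let $p=c-c^*+d$ for a fixed vector $d$. Then
\[
\E\|p-\alpha(\hat u-u^*)\|^2\le\|p\|^2-\E\big[\alpha^2\|u-u^*\|^2+2\alpha\ip{u-u^*}{d}\big]+\nu(c).
\]
\end{lemma}
\begin{proof}
By unbiasedness, the left-hand side equals
\[
\|p\|^2+\E\big[-2\alpha\ip{u-u^*}{p}+\alpha^2\|u-u^*\|^2+\alpha^2\|\hat u-u\|^2\big].
\]
Let $e=z+\eta u-c$. The hypothesis gives $\ip{u-u^*}{c-c^*}\ge\kappa\|u-u^*\|^2-\ip{u-u^*}{e}$. Since $\kappa=2\alpha$, Young's inequality yields
\[
-2\alpha\ip{u-u^*}{c-c^*}\le-2\alpha^2\|u-u^*\|^2+\|e\|^2/2 .
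\]
Now apply \eqref{eq:nu}.
\end{proof}

\section{Proofs for Section~\ref{sec:2}}
\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $u_k\in Az_k$ be the vector from Lemma~\ref{lem:probe}. Put $\bar c=\bar z+\eta v$ and $w'=w-(1-\beta)v$, and define
\[
p_k=c_k-\bar c+\alpha\beta kv,\qquad X_k=\E\big[\|u_k-v\|^2+2\beta k\ip{u_k-v}{v}\big].
\]
Both terms of $X_k$ are nonnegative by \eqref{eq:wm}. The update reads
\begin{equation}\label{eq:p}
p_{k+1}=p_k-\alpha(\hat u_k-v)+\alpha w' .
\end{equation}
Apply Lemma~\ref{lem:step} conditionally on $c_k$, with $(z^*,u^*)=(\bar z,v)$ and $d=\alpha\beta kv$. Young's inequality then gives
\[
\E\|p_{k+1}\|^2\le(1+1/K)\big(\E\|p_k\|^2-\alpha^2X_k+\E\nu(c_k)\big)+(K+1)\|w'\|^2 .
\]
We have $\|c_k\|^2\le3(\|p_k\|^2+4D^2+\beta^2K^2\delta^2)$, $\omega\le2/K$, and $\tau^2K^2\delta^2\le D^2/K$. Hence, with $C$ absolute and $C'$ depending only on $\rho$,
\[
\E\|p_{k+1}\|^2+\alpha^2X_k\le(1+C/K)\,\E\|p_k\|^2+C'Q/K .
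\]
Since $\|p_0\|\le2D$, iterating and then summing this inequality gives
\begin{equation}\label{eq:sum}
\max_{k\le K}\E\|p_k\|^2\lesssim Q,\qquad\sum_{k<K}X_k\lesssim Q,\qquad\max_{k<K}\E\nu(c_k)\lesssim Q/K .
\end{equation}
Summing \eqref{eq:p} gives $\hat v-v=w'+2(p_{K/2}-p_K)/(\alpha K)$, which proves \eqref{eq:a}. If $\beta=1$ and $k\ge1$, then $\E\|u_k\|^2-\delta^2\le X_k$, which proves \eqref{eq:b}.

For \eqref{eq:c}, write $\hat v=\tilde u+\zeta$, where $\tilde u$ is the mean of $u_{K/2},\dots,u_{K-1}$. Then $\zeta$ is a mean of martingale differences, so $\E\|\zeta\|^2\le\frac2K\max_k\E\nu(c_k)$. By \eqref{eq:sum}, this is $\lesssim Q/K^2$. By \eqref{eq:nu}, it also satisfies
\[
\E\|\zeta\|^2\lesssim\frac{\sigma^2}{Kb}+\Big(\frac{B^2}{Kb}+K^{-5}\Big)\big(Q+\beta^2K^2\delta^2\big).
\]
As $\delta^2\le Q$, the second term of \eqref{eq:c} bounds $\E\|\zeta\|$ up to a constant.

Next, $\E\|\tilde u-v\|^2\lesssim Q/K^2$ by \eqref{eq:a} and the first bound on $\zeta$. Also $\ip{\tilde u-v}{v}\ge0$, and its expectation is $\lesssim Q/(\beta K^2)$ by \eqref{eq:sum}. It remains to use
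\[
0\le\|\tilde u\|-\delta\le\frac{\|\tilde u\|^2-\delta^2}{2\delta}=\frac{\|\tilde u-v\|^2+2\ip{\tilde u-v}{v}}{2\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Let $\theta\in(0,1]$ be a small constant depending only on $\rho$. The constants in the error bounds below do not depend on $\theta$. Each run uses fresh samples and costs $\Ot(Kb)$ calls. By Markov's inequality, each run will fail with conditional probability at most $1/12$.

For $0<s\le3D$ and $d\ge s$, let $\mathcal R(s,d)$ denote the run with $w=0$ and
\[
K=2\Big\lceil\frac D{\theta s}\Big\rceil,\qquad b=\Big\lceil1+\frac{KB^2}{\kappa^4}+\frac{\sigma^2+B^2K^2d^2}{K\theta^2s^2}\Big\rceil .
\]
By \eqref{eq:a} with $\beta=1$, it satisfies
\begin{equation}\label{eq:R}
\E\|\hat v-v\|^2\lesssim\theta^2s^2\Big(1+\frac{\delta^2}{d^2}\Big)\quad\text{at cost}\quad\Ot\Big(\frac Ds+\frac{\sigma^2}{s^2}+\frac{B^2D^2d^2}{s^4}\Big).
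\end{equation}

\emph{Test.} The pilot run $\mathcal R(\eps,\eps)$ costs $\Ot(N_0(\eps))$. With probability at least $11/12$, its output $\hat v_0$ satisfies $\|\hat v_0-v\|\le(\delta+\eps)/10$. Comparing $\|\hat v_0\|$ with $\eps/2$ then solves Test. On the same event, $d:=\|\hat v_0\|+\eps$ lies between $0.9(\delta+\eps)$ and $1.1(\delta+\eps)$.

\emph{Vector.} After the pilot, run $\mathcal R(\eps,d)$ and apply \eqref{eq:R}.

\emph{Value.} If $\|\hat v_0\|\le4\eps$, then $\delta\le5\eps$ and we return $\|\hat v_0\|$. Otherwise $\delta\ge\eps$, so $0.9\delta\le d\le2.2\delta\le3D$. Put
\[
\beta=(\eps/d)^{1/3},\qquad s=\eps/\beta=\beta^2d .
\]
Run $\mathcal R(s,d)$. With probability at least $11/12$, its output satisfies $\|\hat v_1-v\|\lesssim\theta s$. Then run Algorithm~\ref{alg:2} with the same $K$, with $w=(1-\beta)\hat v_1$, and with
\[
b=\Big\lceil1+\frac{KB^2}{\kappa^4}+\frac{\sigma^2+B^2\beta^2K^2d^2}{K\theta^2\eps^2}\Big\rceil .
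\]
Return $\|\hat v\|$. For this run, $Q\lesssim\theta^2s^2K^2\le\beta^2K^2d^2$. The first term of \eqref{eq:c} is therefore $\lesssim\theta^2s^2/(\beta\delta)=\theta^2\eps d/\delta$. The first fraction under the square root is $\lesssim\theta^2\eps^2$, and
\[
Q/K^3\lesssim\theta^3s^3/D=\theta^3\eps^2d/D .
\]
So the expected error is $\lesssim\theta\eps$. Since $d^2/s^4=\beta^2d^2/(s\eps)^2=(\beta\eps)^{-2}$, each of the last two runs costs $\Ot(N_0(\eps)+B^2D^2(\beta\eps)^{-2})$. This is the claimed bound.

\emph{Point.} Run the pilot with $\eps^2/D$ in place of $\eps$, so that $d$ is within a constant factor of $\delta+\eps^2/D$. Then run Algorithm~\ref{alg:2} with $w=0$ and
\[
K=2\Big\lceil\frac{D^2}{\theta^2\eps^2}\Big\rceil,\qquad b=\Big\lceil1+\frac{KB^2}{\kappa^4}+\frac{\sigma^2+B^2K^2d^2}{\theta^2\eps^2}\Big\rceil .
\]
By \eqref{eq:b}, the nonnegative variable $\res(z^{\rm out})^2-\delta^2$ has mean $\lesssim\theta^2\eps^2$. The cost is $\Ot(N_0(\eps^2/D)+B^2D^6d^2\eps^{-8})$, and the part $\eps^2/D$ of $d$ is absorbed by the first term.
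\end{proof}

\section{Proofs for Section~\ref{sec:3}}
\begin{proof}[Proof of Theorem~\ref{th:2}]
The number of calls follows from the parameter choices. Take $\bar u\in A\bar z$ of norm $\bar\delta$, and put $\bar c=\bar z+\eta\bar u$. Then $T\bar c=\bar u$ and $\|\bar c\|\le2D$. Write
\[
\mathcal E^2=\mu^2D^2+\frac{\sigma^2}n+\frac{B^2\bar\delta^2}{\mu^2n}.
\]

\emph{The regularized problems.} Let $T_jc=Tc+\lambda_j(c-a_j)$, and let $c_j^*$ be its unique zero. Strong monotonicity gives $\|c_0^*-\bar c\|\le\|T_0\bar c\|/\mu$, so $\|c_0^*\|\le4D+\bar\delta/\mu$. Since $T_{j+1}c=T_jc+\lambda_j(c-\hat c_j)$, the point $c_{j+1}^*$ is the resolvent of $T_j/\lambda_j$ at $\hat c_j$. Firm nonexpansiveness of this resolvent yields
\begin{equation}\label{eq:firm}
\max\big\{\|c_{j+1}^*-c_j^*\|,\ \|c_{j+1}^*-\hat c_j\|\big\}\le\|\hat c_j-c_j^*\| .
\end{equation}
Put $e_j=\lambda_j\|\hat c_j-c_j^*\|_2$, $E_j=\max_{i\le j}e_i$ and $E_{-1}=0$. Then
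\begin{equation}\label{eq:cj}
\|c_j^*\|_2\le4D+\bar\delta/\mu+2E_{j-1}/\mu .
\end{equation}

\emph{One stage.} Condition on the start of stage $j$, and let $\nu_j,\omega_j$ be the quantities of \eqref{eq:nu} for this stage. We have $\omega_j\le2\lambda_j/(\kappa^4C_1)$. For large $C_1$, Lemma~\ref{lem:probe} therefore applies and $2C_0\omega_j\le\alpha\lambda_j$. This gives
\[
\nu_j(c)\le2\nu_j(c_j^*)+\alpha\lambda_j\|c-c_j^*\|^2 .
\]
An update $c\to c^+$ satisfies $(1+\alpha\lambda_j)(c^+-c_j^*)=c-c_j^*-\alpha(\hat u-Tc_j^*)$. Lemma~\ref{lem:step} with $(z^*,u^*)=(Jc_j^*,Tc_j^*)$ and $d=0$ gives
\[
\E\|c^+-c_j^*\|^2\le(1+\alpha\lambda_j)^{-1}\big(\|c-c_j^*\|^2+2\nu_j(c_j^*)\big).
\]
Since $\alpha\lambda_j\le1/2$, unrolling the stage and taking total expectations yields
\begin{equation}\label{eq:stage}
e_j^2\le\frac{\mu^2\lambda_j^2}{16}\,\E\|\hat c_{j-1}-c_j^*\|^2+\frac{2\lambda_j}\alpha\,\E\nu_j(c_j^*).
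\end{equation}
For $j=0$, the first term is $\lesssim\mu^2D^2$ because $\bar\delta\le D$. For $j\ge1$, it is at most $e_{j-1}^2/4$ by \eqref{eq:firm}. The second term is
\[
\lesssim\sigma^2/n+(B^2/n+\tau^2)\big(\|c_j^*\|_2^2+D^2\big).
\]
Now use \eqref{eq:cj}, $\tau\le\mu^2$ and $B^2/n+\tau^2\le2\mu^2/C_1$. With a constant $C$ that does not depend on $C_1$, inequality \eqref{eq:stage} becomes
\[
e_j^2\le C\mathcal E^2+(1/4+C/C_1)E_{j-1}^2 .
\]
For $C_1\ge4C$, induction gives $E_S^2\le2C\mathcal E^2$.

\emph{The output.} By \eqref{eq:firm}, we have $\|\hat c_j-c_S^*\|_2\le\sum_{i=j}^{S-1}e_i/\lambda_i\le2E_S/\lambda_j$ for $j<S$. Since $T_0c_S^*=\sum_{j<S}\lambda_j(\hat c_j-c_S^*)$, it follows that $\|T_0c_S^*\|_2\le2SE_S$.

Let $u\in Az^{\rm out}$ come from the final call to $\mathtt{Probe}$, and put $c'=z^{\rm out}+\eta u$, so that $Tc'=u$. We have $\|\hat c_S-c_S^*\|_2\le E_S$ because $\lambda_S\ge1$. Bounding \eqref{eq:nu} through \eqref{eq:cj} as above gives $\|c'-\hat c_S\|_2\lesssim\mathcal E$. As $T_0$ is $(1+1/\kappa)$-Lipschitz,
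\[
\|u+\mu c'\|_2=\|T_0c'\|_2\lesssim(S+1)\mathcal E .
\]
Inequality \eqref{eq:key} now gives \eqref{eq:oracle}.

For the last claim, take $\mu=\theta\eps/(D\log(2D/\eps))$ with a small constant $\theta$, and $n=\lceil1+C_1B^2/\mu^2+(\sigma^2+B^2\bar\delta^2/\mu^2)/(\mu D)^2\rceil$.
\end{proof}

\section{Proofs for Section~\ref{sec:4}}
We return to general $L$. Each construction has a parameter $0<s\le\delta/2$, and we put
\[
\gamma=\sqrt{\delta^2-s^2},\qquad h=s^2/\gamma\le2s^2/\delta\le s .
\]
Constants in $O(\cdot)$ are absolute, and $c_*$ is taken sufficiently small.

\begin{proof}[Proof of Theorem~\ref{th:3}(i)]
Let $s=2\eps$, $a_\pm=(s,\pm h)/D$ and $b=(0,\gamma+h)$. For $x\in\R$ and $y\in\R^2$, the function $\ip{y}{a_\pm x-b}$ has the monotone operator
\[
G_\pm(x,y)=\big(\ip{a_\pm}{y},\ b-a_\pm x\big).
\]
Its Lipschitz constant is at most $2s/D\le L$. At $\bar z=(\pm D,0,0)$ it takes the value $v_\pm=(0,\mp s,\gamma)$, of norm $\delta$. Since $h\gamma=s^2$, the vector $G_\pm-v_\pm=(\ip{a_\pm}{y},-(x\mp D)a_\pm)$ is orthogonal to $v_\pm$. So Assumption~\ref{as:2} holds, and
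\[
\|G_\pm(x,y)\|^2-\delta^2\ge s^2(x\mp D)^2/D^2,\qquad\|v_+-v_-\|=2s .
\]
A correct answer to either Point or Vector thus determines the sign.

Let the oracle replace $a_\pm$ by $a_\pm+(0,B\xi)$, with $\xi$ standard normal. Then \eqref{eq:bg} and \eqref{eq:ms} hold. A seed reveals nothing beyond the number $\pm h/D+B\xi$. For $N$ seeds, the Kullback--Leibler divergence between the two cases is $2Nh^2/(BD)^2$. Success requires total variation distance at least $1/2$, so Pinsker's inequality gives
\[
N\ge\frac{B^2D^2}{4h^2}\ge\frac{B^2D^2\delta^2}{256\,\eps^4}.\qedhere
\]
\end{proof}

\subsection{A hidden tilt}
Let $M=20(N+1)$, and write $z=(t,x,x')\in\R\times\R^M\times\R^M$. Let $\mathbf e=(1,0,0)$, and let $e_i$ be the standard basis vectors of $\R^M$. For $1\le i\le M$, define
\[
P_iz=\Big(x+\frac hs\,te_i,\ x'\Big),\qquad P_0z=(x,x'),\qquad W(x,x')=(x-x',\ x+x').
\]
For $0\le i\le M$, define the affine operators
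\[
F_i(z)=-(\gamma+h)\mathbf e+\frac sD\,P_i^\top WP_iz .
\]
For $i\ge1$, put $\bar z_i=\frac D2(0,e_i,-e_i)$, $v_i=(-\gamma,se_i,0)$ and $q_i(z)=P_i(z-\bar z_i)/D$. Then $\|\bar z_i\|\le D$ and $\|v_i\|=\delta$. Direct computation gives $WP_i\bar z_i=D(e_i,0)$ and $P_iv_i=0$. Since $W-\mathrm{Id}$ is skew-symmetric, we obtain
\begin{equation}\label{eq:F}
F_i(\bar z_i)=v_i,\qquad\ip{F_i(z)-v_i}{v_i}=0,\qquad\ip{F_i(z)-F_i(z')}{z-z'}=sD\|q_i(z)-q_i(z')\|^2 .
\end{equation}
We have $\|W\|=\sqrt2$, $\|P_i\|\le\sqrt2$ and $\|P_i-P_0\|=h/s$. So $F_i$ is $O(s/D)$-Lipschitz, and $F_i-F_0$ is linear with norm at most $4h/D$.

Define the ramp $\psi(a)=\min\{1,(4a-1)_+\}$ and the gates $\vartheta_i(z)=\psi(2\|q_i(z)\|)$. Then $\vartheta_i=0$ when $\|q_i\|\le1/8$, and $\vartheta_i$ is $8$-Lipschitz as a function of $q_i$. If $\vartheta_i(z)<1$, then $\|x'+De_i/2\|<D/4$. These balls are disjoint, so
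\begin{equation}\label{eq:one}
\text{for each $z$, at most one index $i$ has }\vartheta_i(z)<1 .
\end{equation}

The next lemma uses Bernoulli noise to hide information, as in \cite{arj}. The operators may have additional variables, on which the gates do not depend.
\begin{lemma}\label{lem:hide}
Let $G_0,\dots,G_M$ be operators. For $i\ge1$, suppose that $G_i=G_0+H_i$ wherever $\vartheta_i=1$, where $H_i$ is $\Lambda$-Lipschitz and $H_i(0)=0$. Then $G_1,\dots,G_M$ have unbiased oracles that satisfy \eqref{eq:bg} with $\sigma=0$, satisfy \eqref{eq:ms}, and have the following property.

Let $N\le B^2/(20\Lambda^2)$, and let $I$ be uniform on $\{1,\dots,M\}$. Run an algorithm with at most $N$ calls on $G_I$ and, with the same internal randomness, on the exact oracle for $G_0$. With probability at least $9/10$, the two runs coincide and, if the output is a point, $\vartheta_I=1$ there.
\end{lemma}
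\begin{proof}
Let $p=\Lambda^2/(\Lambda^2+B^2)$ and $\xi\sim\mathrm{Bernoulli}(p)$. Set
\[
\gtil_i(z,\xi)=G_i(z)+(\xi/p-1)H_i(z).
\]
The factor $\xi/p-1$ has mean zero and variance $B^2/\Lambda^2$, which gives the conditions on the oracle. All $N$ seeds are zero except with probability $Np\le1/20$.

The run on $G_0$ is independent of $I$. By \eqref{eq:one}, all its queries and its output point have $\vartheta_I=1$ except with probability $(N+1)/M=1/20$. Outside these two events, $\gtil_I=G_I-H_I=G_0$ at each query. The runs then coincide by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(ii)]
Let $s=\delta^{1/3}\eps^{2/3}$, $\Delta=3\eps\le s$ and $R=sD/(64\Delta)$. Define
\[
G_0=F_0-\Delta\mathbf e,\qquad G_i=F_i-\Delta\big(1-\psi(\phi_i)\big)\mathbf e,\qquad\phi_i(z)=t/R+1-\vartheta_i(z).
\]
These operators have Lipschitz constant $O(s/D)\le L$. The operator $G_0$ is monotone and has constant first coordinate. It satisfies Assumption~\ref{as:2} with $\bar z=0$, and its defect is $\gamma+h+\Delta=\delta^2/\gamma+3\eps\in[\delta+3\eps,2\delta]$.

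We check that $G_i$ is monotone for $i\ge1$. Fix two points, and write $[g]$ for the difference of the values of a function $g$ at them. Then $[t]=R([\phi_i]+[\vartheta_i])$. Put $a=[\psi(\phi_i)]$. Since $\psi$ is nondecreasing and $4$-Lipschitz, we have $a[\phi_i]\ge a^2/4$. Therefore
\[
\Delta a[t]\ge\Delta R\big(a^2/4+a[\vartheta_i]\big)\ge-\Delta R[\vartheta_i]^2\ge-64\Delta R\|[q_i]\|^2=-sD\|[q_i]\|^2 .
\]
Adding the last identity in \eqref{eq:F} proves monotonicity. Moreover, $\phi_i(\bar z_i)=1$, so $G_i(\bar z_i)=v_i$, and
\[
\ip{G_i-v_i}{v_i}=\Delta\gamma\big(1-\psi(\phi_i)\big)\ge0 .
\]
Thus $G_i$ satisfies Assumption~\ref{as:2} and has defect $\delta$.

Lemma~\ref{lem:hide} applies with $H_i=F_i-F_0+\Delta\psi(t/R)\mathbf e$ and
\[
\Lambda=\frac{4h}D+\frac{4\Delta}R=O\Big(\frac{s^2}{\delta D}+\frac{\eps^2}{sD}\Big)=O\Big(\frac{\eps^{4/3}}{\delta^{1/3}D}\Big).
\]
Suppose that $N\le B^2/(20\Lambda^2)$. With probability at least $1-\frac14-\frac14-\frac1{10}>0$, the two runs coincide and are both correct. This is impossible, because the two defects differ by at least $3\eps$.
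\end{proof}

\subsection{A hard fixed-point problem}
The next lemma is a version of the path construction of Hirsch, Papadimitriou and Vavasis \cite{hpv}. Related constructions with dimension-free constants appear in \cite{ls,rub}. We prove the form that we need.

\begin{lemma}\label{lem:trap}
There is an absolute constant $C_2$ such that, for all $L,\eps>0$ and $N$, there are a dimension $n$ and a random map $\Gamma\colon\R^n\to\R^n$ with two properties.
\begin{enumerate}
\item[(a)] Every realization is $(L/2)$-Lipschitz and satisfies $\|\Gamma(y)\|\le300\eps$ and $\ip{\Gamma(y)}{y}\ge-C_2\eps^2/L$ for all $y$.
\item[(b)] An algorithm with $N$ exact evaluations of $\Gamma$ outputs $y$ with $\|\Gamma(y)\|\le\eps$ with probability at most $1/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=2N+1$, and let $\pi\colon\{0,\dots,P\}\to\{1,\dots,n\}$ be a uniformly random injection. Let $f\colon\R\to\R^n$ be the piecewise linear path with $f(k)=e_{\pi(k)}$, constant on $(-\infty,0]$ and on $[P,\infty)$. Call $k$ \emph{active} at $y$ if $y_{\pi(k)}>1/4$. For $y$ within distance $3/16$ of the path, define
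\[
\iota(y)=\frac{\sum_kk\,(y_{\pi(k)}-1/4)_+}{\sum_k(y_{\pi(k)}-1/4)_+}.
\]
Within this distance of a given segment, only its two endpoints can be active, and the denominator is at least $1/16$. So $\iota$ is locally $O(1)$-Lipschitz. Put
\[
\lambda(y)=\big(1-8\dist(y,f(\R))\big)_+,\qquad a=\min\{1,2\lambda\},\qquad\chi=4\psi(\lambda-1/4)-2 .
\]
Thus $\chi=-2$ for $\lambda\le1/2$ and $\chi=2$ for $\lambda\ge3/4$. Define
\[
\Phi(y)=(1-a)f(0)+a\,f(\iota+\chi),
\]
with $\Phi=f(0)$ where $\lambda=0$. Then $\|\Phi\|\le1$. Also, $\Phi$ is locally $O(1)$-Lipschitz everywhere, and hence globally.

\emph{Claim: if $\|y-\Phi(y)\|\le1/100$, then $P$ is active at $y$.} For such $y$, each active $k$ has $\pi(k)$ in the support of $\Phi(y)$. Where it is defined, $\iota$ is an average of active indices.

Suppose first that $\Phi(y)$ lies on the path. Then $\lambda\ge3/4$, so $\Phi(y)=f(\iota+2)$. Hence $\iota\ge\min\{\lfloor\iota\rfloor+2,P\}$, which forces $\iota=P$. Suppose next that $\Phi(y)$ is off the path. Then $0<a<1$, $\chi=-2$ and $\iota>2$. All active indices are then at most $\lceil\iota-2\rceil<\iota$, a contradiction. This proves the claim.

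Let $\Pi$ be the projection onto the ball of radius $2$, and put $\Gamma_1=\Pi-\Phi$. This map is $C$-Lipschitz for an absolute $C$, and it satisfies $\|\Gamma_1\|\le3$ and $\ip{\Gamma_1(y)}{y}\ge-1/4$. By the claim, $\|\Gamma_1(y)\|\le1/100$ implies that $\|y\|\le2$ and that $P$ is active. The map
\[
\Gamma(y)=100\eps\,\Gamma_1\big(Ly/(200C\eps)\big)
\]
satisfies (a). It suffices to prove (b) for $\Gamma_1$ with threshold $1/100$.

Simulate the algorithm, answering its $j$th query with the map built from the truncated path $\pi(0),\dots,\pi(2j)$. Count the output as query $N+1$. Given the internal randomness, query $j$ depends only on $\pi(0),\dots,\pi(2j-2)$. Call it \emph{lucky} if it has norm at most $2$ and an active index greater than $2j-2$. A vector of norm at most $2$ has at most $64$ coordinates above $1/4$. So some query is lucky with probability at most $64(N+1)P/(n-P)$, which is at most $1/10$ for large $n$.

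Suppose that no query is lucky. At a query of norm greater than $2$, both maps have $\Phi=f(0)$. At any other query $j\le N$, every segment within distance $1/8$ has an active endpoint, so it belongs to the truncated path. If there is such a segment, then $\iota+\chi\le2j$. Hence the simulated answers are the true ones. Finally, the output either has norm greater than $2$ or does not have $P$ active. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(iii)]
Let $s=64C_2\eps^2/(LD)\le\delta/2$, and take $\Gamma$ from Lemma~\ref{lem:trap}. Define
\[
G_0(z,y)=\big(F_0(z),\ \Gamma(y)\big),\qquad G_i(z,y)=\big(F_i(z),\ \vartheta_i(z)\Gamma(y)\big).
\]
The Lipschitz constant of $G_i$ is at most $L/2+O((s+\eps)/D)\le L$.

We verify Assumption~\ref{as:2} for $G_i$ at the point $(\bar z_i,0)$, where its value is $(v_i,0)$. By \eqref{eq:F}, the second inequality in \eqref{eq:wm} holds with equality. The left-hand side of the first equals
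\[
sD\|q_i(z)\|^2+\vartheta_i(z)\ip{\Gamma(y)}{y}.
\]
This is nonnegative when $\vartheta_i(z)=0$. Otherwise $\|q_i(z)\|>1/8$, and it is at least $sD/64-C_2\eps^2/L=0$. So $G_i$ is admissible and has defect $\delta$. Moreover, $\|G_i(z,y)\|^2-\delta^2\ge\|\Gamma(y)\|^2$ wherever $\vartheta_i(z)=1$.

For each realization of $\Gamma$, apply Lemma~\ref{lem:hide} with $H_i=(F_i-F_0,0)$ and $\Lambda=4h/D$. Suppose that $N\le B^2/(20\Lambda^2)$. The run on $G_0$ makes at most $N$ exact evaluations of $\Gamma$. By the two lemmas, the success probability on $G_I$, averaged over $I$ and $\Gamma$, is at most $1/10+1/10<3/4$. This is a contradiction. Hence
\[
N>\frac{B^2D^2}{320\,h^2}\ge\frac{B^2D^2\delta^2}{1280\,s^4}\ge c_*\frac{B^2L^4D^6\delta^2}{\eps^8}.\qedhere
\]
\end{proof}

\end{document}
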